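# Phylogenetic Inference Can Be Consistent with Neither an Alignment nor an Indel Model

Claude

*Autonomous unpublished manuscript*

*Abstract.*—We determine when a fixed phylogeny can be inferred from unaligned sequences without modeling insertions and deletions (indels). Substitutions follow a stationary time-reversible model. The indel history is arbitrary, provided that it is independent of the letters and that inserted letters are drawn at equilibrium. Suppose that the longest sequence has length $m$ and that every two sequences share at least $\delta m$ homologous sites, for a fixed $\delta>0$. If the substitution model is not equal-input, we give a polynomial-time method that estimates all evolutionary distances with error of order $m^{-1/2}$, up to a common factor when the rate matrix is unknown. This is the rate available with the true alignment. For equal-input models, including Jukes–Cantor, we prove that no method is consistent over all such histories. For every other reversible model, we show that the number of shared sites needed for consistency is of order $m/\sqrt{\log m}$, with upper and lower bounds that match up to a constant. [Alignment-free methods, insertions and deletions, martingale, phylogeny, statistical consistency.]

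Biologists have well-tested models of substitution but much less confidence in models of indels. The usual response is to align the sequences and then ignore the gaps. Truszkowski and Goldman (2016), replying to Warnow (2012), justified the second step. Working with the Jukes–Cantor model, they showed that maximum likelihood with gaps treated as missing data is consistent, and their result asks very little of the indel process. However, it requires the *true* alignment. Estimated alignments contain errors that affect tree inference (Levy Karin et al. 2014), and Truszkowski and Goldman ended by asking whether alignment introduces a bias that persists for arbitrarily long sequences.

There are also consistency theorems for unaligned sequences (Daskalakis and Roch 2013; Ganesh and Zhang 2019), but they assume a particular random mechanism for indels. Existing guarantees thus require us to trust either an alignment or an indel model. It is natural to ask whether we can do without both, when indels may have any lengths, cluster in hotspots, and behave differently in each lineage.

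We answer this question for all stationary time-reversible substitution models, with indels independent of the letters. If the rate matrix has two distinct nonzero eigenvalues, as it does under Kimura's model with any transition bias, and the sequences share a positive fraction of their sites, then the tree can be recovered at the usual parametric rate. The indel history may even be chosen by an adversary. If the nonzero eigenvalues are all equal, as they are under Jukes–Cantor, consistent inference in this generality is impossible. We also find how much homology is needed. Given the alignment, it is enough for the number of shared sites to diverge. Without it, the threshold has order $m/\sqrt{\log m}$.

## Preliminaries

### Trees and Substitutions

Let $T$ be a phylogenetic tree on taxa $1,\ldots,n$ with positive edge lengths, and write $d_T(a,b)$ for the length of the path between taxa $a$ and $b$. Letters come from a fixed alphabet of size $q\ge 2$. Substitutions follow an irreducible time-reversible rate matrix $Q$ with equilibrium distribution $\pi$, and we put $\Pi=\operatorname{diag}(\pi)$. Denote the eigenvalues of $-Q$ by $0<\lambda_1\le\cdots\le\lambda_{q-1}$, and define

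$$\Delta=\lambda_{q-1}-\lambda_1 .$$

Since $Q$ is diagonalizable, $\Delta=0$ holds exactly when $Q=\lambda(\mathbf 1\pi^{\top}-I)$ for some $\lambda>0$. Such models are called *equal-input*. For DNA, these are the models of Felsenstein (1981), with Jukes–Cantor as a special case.

### The Indel History

The *skeleton* of a data set is its true alignment with the letters erased. It is an ordered list of columns, each recording which taxa have a residue in that column. We make two assumptions.

**Assumption 1.** Given the skeleton, the columns are independent. The letters in each column are distributed as the states of the corresponding taxa under the stationary process with rate matrix $Q$ on $T$.

**Assumption 2.** Every two taxa have residues together in at least $\delta m$ columns, where $m$ is the length of the longest sequence and $0<\delta\le1$.

Assumption 1 is the setting of Truszkowski and Goldman (2016), with a general reversible $Q$. It holds when indels are independent of the letters, sites undergo substitution independently, and ancestral and inserted letters are independent draws from $\pi$. Assumption 2 is a quantitative form of their requirement that all pairs of taxa overlap.

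We treat the skeleton as an arbitrary unknown parameter. Random indel processes are covered by conditioning on it. Any skeleton can arise on any tree: give the root one site per column and make the necessary deletions on pendant edges. We observe only the $n$ sequences, with all gaps removed.

Our main result is the following.

**Theorem 1** *There is a randomized polynomial-time procedure that computes a number $\hat D_{ab}$ from the unaligned sequences of $a$ and $b$ alone and has the following property. For every $T$, every reversible $Q$ and every $p\ge2$, there is a constant $A=A(T,Q,p)$ such that, under Assumptions 1 and 2,*

$$\Pr\Big[\max_{a<b}\big|\hat D_{ab}-\Delta\, d_T(a,b)\big|>\epsilon\Big]\le\left(\frac{e^{A/\delta^2}}{\epsilon\sqrt m}\right)^{p}\qquad\text{for all }0<\epsilon\le1 .$$

*In particular, suppose that $Q$ is not equal-input and $T$ is binary. Then the following hold uniformly over skeletons as $m\to\infty$.*

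*(i) For fixed $\delta$, the topology is recovered with probability tending to 1. The edge lengths, multiplied by the common factor $\Delta$, are recovered with error $O(m^{-1/2})$ in probability.*

*(ii) The topology and these edge lengths are still estimated consistently if $\delta=A_1/\sqrt{\log m}$, for a constant $A_1=A_1(T,Q)$.*

The closest earlier result is that of Daskalakis and Roch (2013). They proved consistency from unaligned sequences under a variant of the model of Thorne et al. (1991), in which single sites are inserted and deleted at rates that are uniform along the sequence. Their estimator compares letter counts in blocks at corresponding positions. The indel model is used twice: it keeps homologous sites within corresponding blocks, and it makes the loss of correlation due to indels multiplicative along the tree. Neither fact is available under Assumptions 1 and 2. Thatte (2006) and Ganesh and Zhang (2019) also work with specified single-site indel models. Daskalakis and Roch, and Ganesh and Zhang, obtain bounds for growing numbers of taxa, whereas we keep the tree fixed. We know of no earlier consistency theorem for unaligned sequences under arbitrary indel histories.

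Our procedure handles one pair of sequences $x,y$ at a time, and for such a pair $m$ denotes the greater of the two lengths. A *cell* is a pair of positions $(i,j)$. Write $(i,j)\prec(i',j')$ if $i<i'$ and $j<j'$, and call a set totally ordered by $\prec$ a *chain*. Since indels preserve the order of sites, the set $H$ of homologous cells is a chain.

Let $e_\alpha$ be the unit vector for the letter $\alpha$, and define

$$X_i=e_{x_i}-\pi,\qquad Y_j=e_{y_j}-\pi,\qquad C=\mathbb E\,[X_iY_j^{\top}]\ \text{ for }(i,j)\in H .$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The symbol $c$ denotes constants that depend only on $p$ and $q$. Let $\hat\pi$ be the vector of letter frequencies in the longer sequence.

Most of the work goes into showing that $C$ can be estimated up to a scalar.

**Lemma 1.** *A randomized polynomial-time procedure computes a nonzero matrix $\hat S$ from $x$ and $y$ with the following property. If $|H|\ge\delta m$ and $\rho=\max_\alpha C_{\alpha\alpha}>0$, then for $p\ge 2$ and $0<\zeta\le1$,*

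$$\Pr\left[\Big\|\frac{\hat S}{\|\hat S\|}-\frac{C}{\|C\|}\Big\|>\zeta\ \text{ or }\ \|\hat\pi-\pi\|>\zeta\right]\le\left(\frac{e^{c/(\rho\delta)^2}}{\zeta\sqrt m}\right)^{p}.$$

We first deduce the theorem and then prove the lemma.

## Consistency for Unaligned Sequences

Familiar distances, such as those of Kimura (1980) and Steel (1994), can be expressed through the eigenvalues of a pairwise frequency matrix. An unknown scalar in $C$ spoils these formulas, but it leaves ratios of eigenvalues unchanged. We therefore define

$$\hat D_{ab}=\log(s_1/s_{q-1}),$$

where $s_1\ge\cdots\ge s_q$ are the singular values of $\hat\Pi^{-1/2}\hat S\,\hat\Pi^{-1/2}$ and $\hat\Pi=\operatorname{diag}(\hat\pi)$. If this expression is undefined, we set $\hat D_{ab}=0$.

*Proof of Theorem 1.* Let $d=d_T(a,b)$, so that $C=\Pi e^{dQ}-\pi\pi^\top$. By reversibility, the matrix $\Pi^{-1/2}C\,\Pi^{-1/2}$ is symmetric, with eigenvalues

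$$e^{-\lambda_1d}\ge\cdots\ge e^{-\lambda_{q-1}d}\quad\text{and}\quad 0. \tag{1}$$

Its trace is positive, so $\rho>0$.

Regard $\hat D_{ab}$ as a function of $(\hat S,\hat\pi)$. It is unchanged when $\hat S$ is rescaled, and by (1) it equals $\Delta d$ at $(C/\|C\|,\pi)$. It is Lipschitz near that point, because singular values are Lipschitz functions of a matrix and both $s_{q-1}$ and the entries of $\pi$ are positive there.

Apply Lemma 1 with $\zeta$ equal to a small multiple of $\epsilon$, the multiple depending on $T$ and $Q$. The longer sequence of each pair has length between $\delta m$ and $m$, where $m$ is as in Assumption 2. A union bound over pairs gives the stated inequality, after all constants and a factor $\delta^{-1/2}$ are absorbed into $e^{A/\delta^2}$.

If $\Delta>0$, then $\Delta d_T$ is the path metric of a rescaled copy of $T$. Neighbor joining returns the topology of a binary tree whenever all distance errors are less than half its shortest edge (Atteson 1999). Given the topology, each edge length is half a signed sum of at most four distances. This proves (i). For (ii), take $p=2$ and $A_1=2\sqrt A$, which makes $e^{A/\delta^2}=m^{1/4}$. ∎

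## Estimating the Covariance Matrix without an Alignment

The proof of Lemma 1 has three steps. We show that a rule which selects cells by looking only to their left cannot distort the direction of $C$. We then construct a test for homology between two blocks. Finally, we turn the test into such a rule, one that selects many homologous cells and not too many others.

### Looking Only to the Left

Attach to each residue an independent uniform random number in $[0,1]$, for use in randomization. Call bounded nonnegative weights $W_{ij}$ *predictable* if $W_{ij}$ is a function of $x_1,\ldots,x_{i-1}$, $y_1,\ldots,y_{j-1}$ and the numbers attached to those residues. A *line* is the set of all cells with a given first coordinate, or with a given second coordinate.

**Lemma 2.** *For predictable weights, put*

$$S=\sum_{i,j}W_{ij}X_iY_j^\top,\qquad G=\sum_{(i,j)\in H}W_{ij}.$$

*Then $\mathbb E S=(\mathbb EG)\,C$. If $p\ge2$ and the sum of the weights on each line has $L^p$ norm at most $R$, then $\|S-GC\|_p\le cR\sqrt m$.*

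*Proof.* Reveal the columns of the true pairwise alignment from left to right, together with their attached numbers. There are at most $2m$ columns. Say that a cell $(i,j)$ is completed at step $t$ if the later of its two residues is in column $t$. In that case $W_{ij}$ is already known after step $t-1$.

If $(i,j)\in H$, both residues are in column $t$, and the conditional mean of $X_iY_j^\top$ given the earlier columns is $C$. Otherwise, one residue is already known and the other is independent of the earlier columns, so the conditional mean is zero.

Grouping cells by the step at which they are completed therefore writes $S-GC$ as a sum of martingale differences $F_t$. The cells completed at one step lie on at most two lines. Also $\|X_iY_j^\top\|\le2$ and $\|C\|\le2$. Hence $\|F_t\|_p\le8R$. The inequality of Burkholder (1973), applied to each entry and followed by Minkowski's inequality, gives

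$$\Big\|\sum_tF_t\Big\|_p\le c\Big(\sum_t\|F_t\|_p^2\Big)^{1/2}\le cR\sqrt m. \qquad ∎$$

The weights may be wrong about homology most of the time. Their mistakes add noise and affect the unobserved scalar $G$, but they do not change the direction of $\mathbb ES$. Selecting sites by their context is an established idea in alignment-free comparison (e.g., Yi and Jin 2013). Here the context must lie on one side only.

### A Test for Homology

Detecting an unknown chain resembles detecting a path of elevated means in a Gaussian lattice. Arias-Castro et al. (2008) used inverse-distance weights for that problem. Chatterjee and Zeitouni (2018) handled an unknown starting point with polynomial statistics motivated by work on directed polymers (Lacoin 2010; see also Berger and Lacoin 2017). Our statistic borrows from these constructions. The analysis must differ, because our chain may have arbitrary holes and our cells are dependent. Jeong and Pernice (2026) study a related problem for uniformly random subsequences.

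For an integer $k\ge100$, put $V=2^{1200k^2}$ and $L=L_k=V^{20}$.

**Lemma 3.** *Let $\xi_1,\ldots,\xi_L$ and $\eta_1,\ldots,\eta_L$ be uniform random signs, and let $H$ be a chain in $\{1,\ldots,L\}^2$. Suppose that the pairs $(\xi_i,\eta_j)$ with $(i,j)\in H$ and the remaining individual signs are mutually independent, and that each such pair has $\mathbb E\,\xi_i\eta_j=\rho$. There is a test, depending only on $k$ and computable in time polynomial in $L$, that fires with probability at most $2^{-k}$ if $H$ is empty, and with probability at least $1-2^{-k}$ if $\rho|H|\ge L/k$.*

*Proof.* Put $w=V^2$ and $h=\log V>800k^2$. A *path* $\gamma$ is a sequence of cells $(i_0,j_0)\prec\cdots\prec(i_k,j_k)$ whose steps $u_v=i_v-i_{v-1}$ and $u'_v=j_v-j_{v-1}$ are all at most $w$. Define

$$\kappa(\gamma)=\prod_{v=1}^k\frac1{u_v+u'_v},\qquad M(\gamma)=\prod_{v=0}^k\xi_{i_v}\eta_{j_v},\qquad Z=\sum_\gamma\kappa(\gamma)M(\gamma).$$

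The statistic $Z$ can be computed by dynamic programming. The test fires when

$$Z\ge\tau:=\frac{L}{8k}\Big(\frac{h}{8k}\Big)^k .$$

*The mean.* We have $\mathbb EM(\gamma)=0$ unless $H$ pairs the indices $i_0,\ldots,i_k$ with the indices $j_0,\ldots,j_k$. Since $H$ is a chain, this means $\gamma\subseteq H$, and then $\mathbb EM(\gamma)=\rho^{k+1}$. In particular, $\mathbb EZ=0$ if $H$ is empty.

Now suppose that $|H|=\beta L$ with $\rho\beta\ge1/k$, so that also $\beta\ge1/k$. List the cells of $H$ in order, and let $\sigma_t\le 2L$ be the sum of the coordinates of the $t$-th cell. Choose $t_0$ uniformly from $1,\ldots,\lceil|H|/2\rceil$. Independently, choose jumps $r_1,\ldots,r_k$ with $\Pr[r_v=r]=1/(rh')$ for $1\le r\le V$, where $h'=\sum_{r\le V}1/r\ge h$. Put

$$t_v=t_{v-1}+r_v,\qquad g_v=\sigma_{t_v}-\sigma_{t_{v-1}}.$$

All these indices are at most $|H|$, because $|H|\ge L/k\ge 2kV+1$.

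For fixed jumps, the sum of $g_v$ over all choices of $t_0$ is at most $2Lr_v$. Thus $\mathbb E[g_v/r_v]\le4/\beta$, and with probability at least $1/2$ we have $\sum_vg_v/r_v\le8k/\beta$. On that event each $g_v$ is at most $8k^2V\le w$, so the chosen cells form a path. The arithmetic–geometric mean inequality also gives $\prod_v r_v/g_v\ge(\beta/8)^k$.

The weight $\kappa=\prod_v1/g_v$ of this path equals its probability of being chosen, multiplied by $\lceil|H|/2\rceil\,(h')^k\prod_vr_v/g_v$. Consequently,

$$\mathbb EZ\ge\rho^{k+1}\,\frac{\beta L}{4}\Big(\frac{\beta h}{8}\Big)^k\ge2\tau. \tag{2}$$

*The variance far from $H$.* From now on $H$ is any chain. Call a cell *near* if it is within $2kw$ of some cell of $H$ in both coordinates, and *far* otherwise. Split $Z=Z_{\rm far}+Z_{\rm near}$ according to the last cell of each path.

Take two paths $\gamma,\gamma'$ ending at far cells, with coordinate sets $I,J$ and $I',J'$, and suppose that $\mathbb E[M(\gamma)M(\gamma')]\ne0$. Then $H$ pairs the symmetric difference $I\triangle I'$ bijectively with $J\triangle J'$. No cell of $H$ lies in $I\times J$ or $I'\times J'$.

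If $I$ meets $I'$, or $J$ meets $J'$, then no cell of $H$ lies in $I\times J'$ or $I'\times J$ either, since such a cell would make one of the two endpoints near. Both symmetric differences are then empty, so $\gamma'=\gamma$. In the remaining case, $H$ pairs $I$ with $J'$ and $I'$ with $J$, which determines $\gamma'$ from $\gamma$.

Each $\gamma$ therefore has a nonzero cross moment with at most two paths. Since $\sum_{u,u'\le w}(u+u')^{-2}\le\log(2w)\le3h$, we obtain

$$\mathbb EZ_{\rm far}^2\le2\sum_\gamma\kappa(\gamma)^2\le2L^2(3h)^k=128k^2\Big(\frac{192k^2}{h}\Big)^k\tau^2\le128k^24^{-k}\tau^2. \tag{3}$$

*The variance near $H$.* The paths ending at $z=(i,j)$ contribute

$$Z(z)=\xi_i\eta_j\sum_{u,u'\in\{1,\ldots,w\}^k}\Omega(u,u')\,\xi^{(u)}\eta^{(u')} .$$

Here $\xi^{(u)}$ is the product of the $k$ earlier signs specified by the steps $u$, or zero if an index is out of range, and $\eta^{(u')}$ is defined likewise. The matrix $\Omega$ is the $k$-th tensor power of the $w\times w$ matrix with entries $1/(r+r')=\int_0^1s^{r+r'-1}\,ds$. It is therefore positive semidefinite, with trace at most $(2h)^k$.

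Diagonalizing $\Omega$ expresses the sum as a combination of products $f(\xi)f'(\eta)$, with nonnegative coefficients that add up to the trace. Each $f$ and $f'$ is a multilinear polynomial of degree at most $k$ in independent signs, with $L^2$ norm at most 1. Such a polynomial has $L^4$ norm at most $3^{k/2}$ (Bonami 1970). Hölder's inequality now gives $\|Z(z)\|_2\le(6h)^k$, regardless of the dependence between $\xi$ and $\eta$.

Put $\Lambda=4kw+1\le V^3$. Each line contains at most $\Lambda^2$ near cells, so there are at most $L\Lambda^2$ in total. The signs used by $Z(z)$, together with their partners under $H$, number at most $2\Lambda$. Each sign is used only by cells on at most $\Lambda$ lines. Hence $Z(z)$ is independent of $Z(z')$ for all but at most $2\Lambda^4$ near cells $z'$, and

$$\operatorname{Var}Z_{\rm near}\le2L\Lambda^6(6h)^{2k}\le128k^2\,\frac{(48k)^{2k}}{V^2}\,\tau^2\le128k^24^{-k}\tau^2. \tag{4}$$

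By (3) and (4), $\operatorname{Var}Z\le512k^24^{-k}\tau^2\le2^{-k}\tau^2$. Both claims follow from Chebyshev's inequality, using (2) for the second. ∎

### From the Test to Predictable Weights

We return to the sequences $x$ and $y$. Fix $k\ge100$ with $L^{20}\le m$, a letter $\alpha$, and a number $\theta\in[0,1]$. We construct weights $W(k,\alpha,\theta)$ as follows.

1. Set $\xi_i=1$ if the number attached to $x_i$ is at most $(1+\mathbf 1\{x_i=\alpha\}-\theta)/2$, and $\xi_i=-1$ otherwise. Define $\eta_j$ from $y_j$ in the same way.
2. Cut each sequence into intervals of length $L$, discarding any remainder. A *block* is a pair of intervals, one from each sequence, and its coordinates are their ordinal numbers. Apply the test of Lemma 3 to every block.
3. Put $N=\lceil m^{1/4}\rceil$. Mark a block $B$ if there are firing blocks $B_N\prec\cdots\prec B_1\prec B$ such that, for each $v$, both coordinates of $B_v$ are within $2k^2v$ of those of $B$.
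4. Set $W_{ij}=1$ on the cells of marked blocks, and $W_{ij}=0$ elsewhere.

These weights are predictable, because the mark on a block depends only on blocks that strictly precede it in both sequences. The marks can be found in polynomial time by dynamic programming.

**Lemma 4.** *Suppose that $|\theta-\pi_\alpha|\le2m^{-1/3}$.*

*(i) For every $H$ and every $p\ge 2$, the sum of the weights on each line has $L^p$ norm at most $cL^3$.*

*(ii) If $C_{\alpha\alpha}|H|\ge8m/k$, then $C_{\alpha\alpha}G\ge m/(2k^3)$ with probability at least $1-e^{-\sqrt m}$.*

*Proof.* If $\theta=\pi_\alpha$, the signs in each block satisfy the hypotheses of Lemma 3 with correlation $C_{\alpha\alpha}$. Using the given $\theta$ instead changes some sign in the block with probability at most $2Lm^{-1/3}\le2^{-k}$. Both error probabilities of the test are therefore at most $2^{1-k}$.

(i) For a block $B$, consider the square of blocks that strictly precede $B$ and are within $2k^2v$ of it in both coordinates. Let $v(B)$ be the largest $v\in\{0,\ldots,N\}$ for which this square contains no cell of $H$. All signs used in that square are independent.

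If $B$ is marked, the square for $v=v(B)$ contains a chain of $v$ firing blocks. The blocks in a chain use disjoint sets of signs. Thus

$$\Pr[B\text{ is marked}]\le\binom{2k^2v}{v}^22^{(1-k)v}\le\big(4e^2k^4\,2^{1-k}\big)^v\le e^{-v}.$$

Now fix one coordinate of $B$ and count the blocks with $v(B)=v$. If $v<N$, the square for $v+1$ contains a cell of $H$. There are at most $2k^2(v+1)L$ possibilities for that cell, and each accounts for at most $2k^2(v+1)$ blocks. If $v=N$, there are at most $m\le N^4$ blocks. In either case the count is at most $4k^4L(v+1)^4$.

A marked block contributes $L$ to the sum on a line through it. Minkowski's inequality bounds the $L^p$ norm of that sum by

$$4k^4L^2\sum_{v\ge0}(v+1)^4e^{-v/p}\le cL^3 .$$

(ii) Give each cell of $H$ mass $C_{\alpha\alpha}\le1$, and call a block *heavy* if its mass is at least $L/k$. The chain $H$ meets at most $2m/L$ blocks, so the blocks that are not heavy have total mass at most $2m/k$. The discarded remainders have mass at most $2L\le m/k$. The heavy blocks therefore have total mass at least $5m/k$, and there are at least $5m/(kL)$ of them.

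List the heavy blocks in their order along $H$. Each contains at least $L/k$ cells of $H$, so at most $k$ of them share any given coordinate. Hence moving $k$ places along the list strictly increases both coordinates.

Retain every $2k$-th heavy block, starting with the first. With $\nu=m/(k^2L)$, this gives a chain of at least $5\nu/2$ blocks. Strictly between any two retained blocks lies a cell of $H$. The alignment column of that cell comes after all columns used by the earlier block and before all columns used by the later one. The tests on the retained blocks are therefore independent.

Each of these tests fires with probability at least $0.9$. By Hoeffding's inequality, at least $2\nu$ of them fire, except with probability at most $e^{-\nu/20}\le e^{-\sqrt m}$.

Suppose that this happens. Let $\sigma_t\le2m/L$ be the sum of the coordinates of the $t$-th firing retained block, and put $\sigma_0=0$. The sequence $2k^2t-\sigma_t$ starts at zero, rises by at most $2k^2$ at each step, and ends at a value of at least $4k^2\nu-2m/L=2k^2\nu$. It must therefore reach a new maximum at least $\nu$ times.

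At any such time $t$, we have $\sigma_t-\sigma_{t-v}\le2k^2v$ for all $v\le t$. If also $t>N$, the $t$-th block is marked. At least $\nu-N\ge\nu/2$ heavy blocks are thus marked, and

$$C_{\alpha\alpha}G\ge\frac\nu2\cdot\frac Lk=\frac{m}{2k^3}. \qquad ∎$$

It remains to choose $k$, $\alpha$ and $\theta$ from the data.

*Proof of Lemma 1.* Let $\hat\theta_\alpha$ be $\hat\pi_\alpha$ rounded down to a multiple of $m^{-1/3}$. For $k=100,101,\ldots$, as long as $L_k^{20}\le m$, and for each letter $\alpha$, use the weights $W(k,\alpha,\hat\theta_\alpha)$ to compute

$$\hat S=\sum_{i,j}W_{ij}(e_{x_i}-\hat\pi)(e_{y_j}-\hat\pi)^\top .$$

Return the first such matrix with $\|\hat S\|\ge m/(4k^3)$, or the identity matrix if there is none. This takes polynomial time.

Put $k_*=\lceil100/(\rho\delta)\rceil$ and $L_*=L_{k_*}$, so that $\log L_*=O((\rho\delta)^{-2})$. We may assume $m\ge L_*^{20}$, since otherwise the claimed bound exceeds 1 for a suitable $c$.

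Let $\Theta_\alpha$ be the set of multiples of $m^{-1/3}$ in $[0,1]$ that lie within $2m^{-1/3}$ of $\pi_\alpha$. This is a deterministic set with at most five elements. By Hoeffding's inequality, $\hat\theta_\alpha\in\Theta_\alpha$ for all $\alpha$, except with probability at most $2q\exp(-2m^{1/3})$. It is therefore enough to control the at most $5qk_*$ fixed triples $(k,\alpha,\theta)$ with $k\le k_*$ and $\theta\in\Theta_\alpha$.

For each such triple, Lemmas 2 and 4(i) give $\|S-GC\|_p\le cL_*^3\sqrt m$. We also have

$$\|\hat S-S\|\le3\|\hat\pi-\pi\|\sum_{i,j}W_{ij},\qquad \|\hat\pi-\pi\|_{2p}\le\frac{c}{\sqrt m},\qquad \Big\|\sum_{i,j}W_{ij}\Big\|_{2p}\le cL_*^3m .$$

Hölder's inequality yields $\|\hat S-GC\|_p\le cL_*^3\sqrt m$.

Let $\alpha_*$ be a letter with $C_{\alpha_*\alpha_*}=\rho$, and note that $\rho|H|\ge8m/k_*$. By Markov's inequality, Lemma 4(ii) and a union bound, all of the following hold outside an event of probability at most $(cL_*^4/(\zeta\sqrt m))^p$:

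- $\|\hat\pi-\pi\|\le\zeta$, and $\hat\theta_\alpha\in\Theta_\alpha$ for every $\alpha$;
- $\|\hat S-GC\|\le\zeta m/(8k_*^3)$ for every triple;
- $\|GC\|\ge m/(2k_*^3)$ for every triple with $k=k_*$ and $\alpha=\alpha_*$.

The search then stops no later than $(k_*,\alpha_*)$. Wherever it stops, $\|\hat S\|\ge m/(4k_*^3)$, and so $\|\hat S-GC\|\le\zeta\|\hat S\|/2$. It follows that $G>0$ and

$$\Big\|\frac{\hat S}{\|\hat S\|}-\frac C{\|C\|}\Big\|\le\frac{2\|\hat S-GC\|}{\|\hat S\|}\le\zeta .$$

The bound on $\log L_*$ completes the proof. ∎

## The Limits of Inference from Unaligned Sequences

We now show that the exclusion of equal-input models and the order $m/\sqrt{\log m}$ in Theorem 1 are both unavoidable. Call two trees *indistinguishable at overlap $\delta$* if every rule for choosing between them from unaligned sequences has worst-case error probability at least $1/2-o(1)$ as $m\to\infty$. The worst case is over the two trees and all skeletons satisfying Assumption 2. The rule may be randomized and may know $Q$.

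To prove indistinguishability, it suffices to give a random skeleton for each tree such that Assumption 2 holds with probability tending to 1 and the two resulting distributions of sequences have total variation distance tending to 0.

### Equal-Input Models

**Theorem 2** *If $Q$ is equal-input, then any two trees on the same taxa are indistinguishable at some fixed overlap $\delta>0$.*

*Proof.* Write $Q=\lambda(\mathbf 1\pi^\top-I)$. At distance $d$, two homologous residues carry the letters $(\alpha,\alpha')$ with probability

$$\pi_\alpha\pi_{\alpha'}\Big[1+e^{-\lambda d}\Big(\frac{\mathbf 1\{\alpha=\alpha'\}}{\pi_\alpha}-1\Big)\Big].$$

Choose $\delta>0$ so that $\sum_{a<b}2\delta e^{\lambda d_T(a,b)}\le1$ for each of the two trees $T$.

Give every sequence length $m$. Independently at each position $t$, select the pair $\{a,b\}$ with probability $2\delta e^{\lambda d_T(a,b)}$, and select no pair with the remaining probability. Place the $t$-th residues of the selected pair in one column, and give every other $t$-th residue a column of its own. By the law of large numbers, Assumption 2 holds with probability tending to 1.

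The positions are independent, and the letters $(\alpha_1,\ldots,\alpha_n)$ at any one position have probability

$$\prod_{a=1}^n\pi_{\alpha_a}\cdot\Big[1+2\delta\sum_{a<b}\Big(\frac{\mathbf 1\{\alpha_a=\alpha_b\}}{\pi_{\alpha_a}}-1\Big)\Big].$$

This is the same for both trees. ∎

The underlying reason is that an equal-input substitution looks exactly like the deletion of a residue followed by an insertion in the same place. An indel model restricts how such replacements occur, which is why Daskalakis and Roch (2013) can include Jukes–Cantor.

### The Amount of Homology

**Theorem 3** *There is a constant $A_0=A_0(n,q)>0$ such that, for every reversible $Q$, any two trees on $n$ taxa are indistinguishable at overlap $\delta=A_0/\sqrt{\log m}$.*

We will hide a chain by perturbing its slope at every scale. This idea comes from the unpredictable walks of Häggström and Mossel (1998), which Arias-Castro et al. (2008) combined with a second-moment calculation. Their lower bound for lattice paths falls short of their upper bound. To obtain matching orders for chains, we use larger perturbations, discard the cells that violate monotonicity, and bound collision probabilities at all scales together.

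**Lemma 5.** *Let $m$ be sufficiently large, and put $\ell=\lceil(2048\,q\log_2m)^{1/2}\rceil$. There is a random chain $H\subseteq\{1,\ldots,m\}^2$, always of size at least $m/(24\ell)$, with the following property. For every reversible $Q$ and every distance $d$, two sequences of length $m$ with homologous cells $H$ are within total variation distance $\sqrt{2q}/\ell$ of two independent equilibrium sequences.*

*Proof. The second moment.* Put $\phi(\alpha,\alpha')=C_{\alpha\alpha'}/(\pi_\alpha\pi_{\alpha'})$, and let $\mathbb E_0$ denote expectation for independent sequences. The function $\phi$ has mean zero in each argument, and (1) gives $\psi:=\mathbb E_0\phi^2=\sum_ie^{-2\lambda_id}<q$. For a fixed chain $H$, the likelihood ratio against independence is

$$\mathcal R_H=\prod_{(i,j)\in H}\big(1+\phi(x_i,y_j)\big).$$

Expand $\mathcal R_H\mathcal R_{H'}$ over pairs of subsets of $H$ and $H'$. A term has mean zero unless the two subsets have the same projections on both axes, and two chains with the same projections are equal. Hence $\mathbb E_0[\mathcal R_H\mathcal R_{H'}]=(1+\psi)^{|H\cap H'|}$. For a random chain, the chi-squared divergence from independence is therefore

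$$\chi^2=\mathbb E\big[(1+\psi)^{|H\cap H'|}-1\big], \tag{5}$$

where $H'$ is an independent copy of $H$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, so we must show that $\chi^2\le8q/\ell^2$.

*The chain.* Let $M$ be the largest power of two with $3\ell M\le m$. The dyadic subintervals of $\{1,\ldots,M\}$ have levels $0,\ldots,h-1$, where level $j$ means length $2^j$ and $h=1+\log_2M\le\log_2m$. Give each dyadic interval $I$ an independent standard normal variable $g_I$, and define

$$s_t=1+\frac1{8\sqrt h}\sum_{I\ni t}g_I,\qquad P_t=s_1+\cdots+s_t,\qquad P_0=0 .$$

Independently choose each $U_t$ uniformly from $\{1,\ldots,\ell\}$, and a single shift $J$ uniformly from $\{1,\ldots,\ell M\}$. For $1\le t\le M$, put

$$z_t=\big(\ell(t-1)+U_t,\ J+\lfloor\ell P_t\rfloor\big).$$

Keep $z_t$ if $P_t\ge\frac14+\max_{0\le u<t}P_u$. Since $\ell\ge4$, the kept cells form a chain.

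Each $s_t$ has variance $1/64$, so the event $\mathcal E=\{\sum_t|s_t-1|\le M/4\}$ has probability at least $1/2$. On $\mathcal E$ we have $P_t\le5M/4$ for all $t$, so the kept cells lie in $\{1,\ldots,m\}^2$. We also have $P_M\ge3M/4$. The running maximum of $P_t$ rises by less than $1/4$ at a discarded index, and by at most $1+|s_t-1|$ at a kept index. At least $M/4\ge m/(24\ell)$ cells are therefore kept.

Let $H$ be the set of kept cells, conditioned on $\mathcal E$. Cells from two copies of the construction can coincide only if they have the same index $t$. Since the integrand in (5) is nonnegative,

$$\chi^2\le4\sum_{\emptyset\ne F\subseteq\{1,\ldots,M\}}q^{|F|}\Pr[z_t=z'_t\text{ for all }t\in F], \tag{6}$$

where the two copies are now unconditioned.

*Collision probabilities.* Fix $F=\{t_0<\cdots<t_r\}$, and call $E_v=(t_{v-1},t_v]$ its $v$-th *spacing*. The first coordinates agree throughout $F$ with probability $\ell^{-(r+1)}$, independently of the second coordinates. Given the normal variables, the second coordinates agree at $t_0$ with probability at most $1/(\ell M)$. Agreement throughout $F$ also requires $|\Gamma_v|\le2/\ell$ for $v=1,\ldots,r$, where

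$$\Gamma_v=\sum_{t\in E_v}(s_t-s'_t)=\frac1{4\sqrt{2h}}\sum_I|I\cap E_v|\,\tilde g_I$$

and the $\tilde g_I=(g_I-g'_I)/\sqrt2$ are independent standard normal variables.

Define the level $j_v$ of a spacing to be the least $j\ge0$ with $|E_v|<4\cdot2^j$. Then $E_v$ contains a dyadic interval $I_v$ of level $j_v$. Rank the spacings by level, breaking ties by position. The *guards* of a spacing are the nearest higher-ranked spacings to its left and to its right, where these exist. Let $j_v^+$ be the smallest level of a guard, or $h-1$ if there is no guard. Put

$$n_v=j_v^+-j_v+1\in\{1,\ldots,h\}.$$

We bound from below the variance of $\Gamma_v$ given all higher-ranked $\Gamma_u$. Construct a vector $\omega$, indexed by dyadic intervals, as follows. Put $\omega_I=1$ on the $n_v$ intervals that contain $I_v$ and have level at most $j_v^+$. None of them extends beyond a guard, since each guard has length at least $2^{j_v^+}$. Their total length is less than $2^{j_v^++1}$. For each guard $E_u$, we can therefore choose $\omega_{I_u}\in[-2,0]$ so that $\sum_I\omega_I|I\cap E_u|=0$. Set all other entries to zero.

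The vector $\omega$ is orthogonal to the coefficient vector of every higher-ranked $\Gamma_u$. Moreover,

$$\sum_I\omega_I|I\cap E_v|\ge n_v2^{j_v},\qquad\|\omega\|^2\le n_v+8\le9n_v .$$

The conditional standard deviation of $\Gamma_v$ is the distance from its coefficient vector to the span of the higher-ranked coefficient vectors. Projecting onto $\omega$ shows that this distance is at least $2^{j_v}\sqrt{n_v}/(12\sqrt{2h})$. Bounding the conditional normal densities in decreasing order of rank gives

$$\Pr[z_t=z'_t\text{ for all }t\in F]\le\frac1{\ell^{r+2}M}\prod_{v=1}^r\frac{32\sqrt h}{\ell\,2^{j_v}\sqrt{n_v}}. \tag{7}$$

*Summation.* There are at most $M$ choices of $t_0$, and at most $4\cdot2^{j_v}$ lengths for a spacing of level $j_v$. To enumerate the levels, form the binary tree whose root is the highest-ranked spacing and whose subtrees are built recursively from the spacings to its left and right. It has one of at most $4^r$ shapes.

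The parent of any nonroot spacing is its lowest-ranked guard, whose level is $j_v^+$. The shape and the numbers $n_v$ therefore determine all the levels. Since $\sum_{i\le h}i^{-1/2}\le2\sqrt h$, the sum of (7) over all $F$ of size $r+1$ is at most

$$\frac1{\ell^{r+2}}\Big(\frac{32\sqrt h}{\ell}\cdot4\cdot4\cdot2\sqrt h\Big)^r=\frac1{\ell^2}\Big(\frac{1024h}{\ell^2}\Big)^r .$$

Our choice of $\ell$ makes $1024qh/\ell^2\le1/2$. Substituting into (6) gives $\chi^2\le8q/\ell^2$. ∎

*Proof of Theorem 3.* Give every sequence length $m$, and divide the positions into $\binom n2$ segments of equal length and a remainder. Assign one segment to each pair of taxa. In that segment, join the residues of the pair by an independent chain from Lemma 5. Give every other residue a column of its own.

For a suitable $A_0$ and all large $m$, each pair shares at least $A_0m/\sqrt{\log m}$ columns. The segments are independent, so on either tree the data are within total variation distance $o(1)$ of $n$ independent equilibrium sequences. That distribution does not depend on the tree. ∎

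## Conclusions

For stationary reversible substitution models, with indels independent of the letters, we have found when a tree can be inferred without an alignment or an indel model. The substitution model must not be equal-input, and each pair of sequences must share a number of sites of order at least $m/\sqrt{\log m}$. When the shared fraction is fixed, not knowing the alignment costs only a constant factor in the error. Thus, outside the equal-input case, any systematic bias that alignment introduces in this setting can be avoided. We make no claim that existing alignment programs avoid it.

The constants in our construction are far too large for practical use. Some of this is inherent, since Theorems 1 and 3 together show that the worst-case sequence length grows exponentially in $\delta^{-2}$ as $\delta\to0$. Lemma 2, however, holds at every length and for any predictable weights. For example, counting the letter pairs that immediately follow exact word matches gives a centered matrix whose mean is exactly proportional to $C$. It would be useful to test estimators of this kind on real sequences.

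The proof of Lemma 1 uses only that columns are independent, that every residue has distribution $\pi$, and that homologous pairs have a common joint distribution. It therefore allows independent site rates that are also independent of the skeleton. With mean-one gamma rates of shape $s$, the statistic $\hat D_{ab}$ estimates $s\log[(s+\lambda_{q-1}d)/(s+\lambda_1d)]$, where $d=d_T(a,b)$. This has positive derivative in $d$ when $\Delta>0$, so distances can be recovered at the same rate if $Q$ and $s$ are known. Our results do not cover indel rates that are correlated with substitution rates, which can mislead distance methods even on the true alignment (McTavish et al. 2015). That case, and the dependence of the required length on the number of taxa, are natural next questions.

## References

Arias-Castro E., Candès E.J., Helgason H., Zeitouni O. 2008. Searching for a trail of evidence in a maze. Ann. Stat. 36:1726–1757.

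Atteson K. 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica 25:251–278.

Berger Q., Lacoin H. 2017. The high-temperature behavior for the directed polymer in dimension 1+2. Ann. Inst. H. Poincaré Probab. Stat. 53:430–450.

Bonami A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20:335–402.

Burkholder D.L. 1973. Distribution function inequalities for martingales. Ann. Probab. 1:19–42.

Chatterjee S., Zeitouni O. 2018. Thresholds for detecting an anomalous path from noisy environments. Ann. Appl. Probab. 28:2635–2663.

Daskalakis C., Roch S. 2013. Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. Ann. Appl. Probab. 23:693–721.

Felsenstein J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. 17:368–376.

Ganesh A., Zhang Q. 2019. Optimal sequence length requirements for phylogenetic tree reconstruction with indels. In: Proceedings of the 51st ACM Symposium on Theory of Computing. p. 721–732.

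Häggström O., Mossel E. 1998. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. Ann. Probab. 26:1212–1231.

Jeong R., Pernice F. 2026. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

Kimura M. 1980. A simple method for estimating evolutionary rates of base substitutions through comparative studies of nucleotide sequences. J. Mol. Evol. 16:111–120.

Lacoin H. 2010. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. Commun. Math. Phys. 294:471–503.

Levy Karin E., Susko E., Pupko T. 2014. Alignment errors strongly impact likelihood-based tests for comparing topologies. Mol. Biol. Evol. 31:3057–3067.

McTavish E.J., Steel M., Holder M.T. 2015. Twisted trees and inconsistency of tree estimation when gaps are treated as missing data—the impact of model mis-specification in distance corrections. Mol. Phylogenet. Evol. 93:289–295.

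Steel M. 1994. Recovering a tree from the leaf colourations it generates under a Markov model. Appl. Math. Lett. 7:19–23.

Thatte B.D. 2006. Invertibility of the TKF model of sequence evolution. Math. Biosci. 200:58–75.

Thorne J.L., Kishino H., Felsenstein J. 1991. An evolutionary model for maximum likelihood alignment of DNA sequences. J. Mol. Evol. 33:114–124.

Truszkowski J., Goldman N. 2016. Maximum likelihood phylogenetic inference is consistent on multiple sequence alignments, with or without gaps. Syst. Biol. 65:328–333.

Warnow T. 2012. Standard maximum likelihood analyses of alignments with gaps can be statistically inconsistent. PLoS Curr. doi:10.1371/currents.RRN1308.

Yi H., Jin L. 2013. Co-phylog: an assembly-free phylogenomic approach for closely related organisms. Nucleic Acids Res. 41:e75.
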